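# Control Under Action-Dependent Markov Packet Drops: A Double-Logarithmic Law for the Transient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many transmissions are needed to bring the second moment of a noisy, unstable scalar plant from $x_0^2$ down to a fixed ultimate bound at a prescribed exponential rate. Packets are dropped by a Markov channel whose transitions depend on the sensor's decisions, and receptions are acknowledged. We assume that the idle channel is irreducible and aperiodic, that outage probabilities can be made to decay faster than the plant variance grows, and that the ultimate bound exceeds its least feasible value. The least expected number of transmissions is then asymptotic to a constant times $\log\log x_0^2$, and we identify the constant. For Bernoulli channels, and for channels with positive parameters, the error in this formula is bounded. When outages decay too slowly relative to the prescribed rate, policies that restart at each reception need order $\log x_0^2$ transmissions. Finally, we show that the event-triggered policy of Bose and Tallapragada can miss its stated guarantee by a power of $x_0$.

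## I. Introduction

A networked controller is often required to recover from a large initial state at a given speed. Over an unreliable channel, this requires the sensor to guard against two things: the ordinary growth of the estimation error, and rare long outages. In this paper, we find the least amount of communication that does both, for a scalar plant and an action-dependent Markov channel.

*Literature Review:* Conditions for a bounded second moment are well understood for independent packet drops [5] and for Markov fading channels [6]. Sahai and Mitter [7] showed that moment stability depends on a comparison between the growth of the plant and the decay of communication errors. Our lower bound applies this idea on a sequence of time scales. Estimation with limited or costly transmissions is studied in [8], [9], and channels that react to their use are surveyed in [10].

The closest works require $\mathbb E[x_k^2]\le\max\{c^{2k}x_0^2,B\}$ at every timestep. Tallapragada, Franceschetti and Cortés [3] proposed an event-triggered policy for this objective under Bernoulli drops. Bose and Tallapragada extended it to Markov channels [4] and to action-dependent Markov channels [1], [2]. The hold-off time of this policy grows with the plant state, and [1, Theorem V.1] uses this to give an upper bound on a transient transmission fraction. That bound concerns one policy and does not depend on $x_0$. We know of no earlier lower bound on the transient cost that covers all feedback policies.

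*Contributions:* Let $a$ be the plant gain, and let $\check\rho$ be the best geometric decay rate of the outage probability that a transmission schedule can enforce. We assume that the idle channel is irreducible and aperiodic and that $a^2\check\rho<1$.

First, for every $B$ above its least feasible value, we show that the least expected number of transmissions before $c^{2k}x_0^2$ reaches $B$ is

$$
\Big(\frac{\kappa}{\log\Lambda}+o(1)\Big)\log\log x_0^2,\qquad
\Lambda=\frac{\min\{\log(1/\check\rho),\ \log(a^2/c^2)\}}{\log a^2},
$$

as $|x_0|\to\infty$. Here $\kappa$ is the least number of attempts per reception on a rested channel. The error is $O(1)$ if $a^2\check\rho<c^2$, or if the channel satisfies a positivity condition. The lower bound allows any causal controller that cannot tell a drop from silence. The matching policy uses only a clock and one-bit acknowledgments until the last $O(1)$ timesteps of the transient.

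Second, we consider policies that restart at each reception, as the policy of [1] does, together with the controller of [1]. If $a^2\check\rho<c^2$ and $B$ is large, they can attain the optimal order. If $a^2\check\rho>c^2$, any such policy that meets the objective from all initial conditions needs order $\log x_0^2$ transmissions, which is exponentially more than the optimum.

Third, we show that the guarantee in [1, Theorem IV.10] needs an additional hypothesis. On an open set of parameters allowed there, the second moment at the promised settling time grows at least as a power of $x_0$.

*Notation:* Logarithms are natural, $y^+:=\max\{y,0\}$, and time intervals are sets of integers. Vectors and matrices are in boldface, and inequalities between them are entrywise. We write $\mathbf 1$ for the all-ones vector, $\rho(\cdot)$ for the spectral radius and $\|\cdot\|$ for the largest absolute column sum. For a random variable, $\|X\|_2:=(\mathbb E X^2)^{1/2}$.

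A *word* $w$ is a finite binary string of length $|w|$. The first $m$ letters of a word or infinite sequence $w$ are denoted $w[m]$. The symbols $C$ and $\delta$ denote positive constants that may change from line to line. They may depend on the system and design parameters, but never on the initial condition or the timestep. In lower bounds they are also independent of the competing policy.

## II. System Description

In this section, we recall the model of [1] and define the channel quantities that enter our results.

### A. Plant and Controller Model

The plant is

$$x_{k+1}=ax_k+u_k+v_k,\qquad |a|>1, \tag{1}$$

where the $v_k$ are i.i.d. with mean zero and variance $M\in(0,\infty)$. We set $t_k=1$ if the sensor transmits at timestep $k$, and $r_k=1$ if a packet is received. Otherwise these variables are zero. The reception times are $0=S_0<S_1<\cdots$, and $R_k^+$ is the last one that is at most $k$.

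The *standard controller* is that of [1]. It applies $u_k=L\hat x_k^+$, where $\hat x_k^+=x_k$ if $r_k=1$ and $\hat x_k^+=\bar a\hat x_{k-1}^+$ otherwise, with $\bar a:=a+L$. In terms of $z_k^+:=x_k-\hat x_k^+$,

$$x_{k+1}=\bar ax_k-Lz_k^++v_k,\qquad z_{k+1}^+=(1-r_{k+1})(az_k^++v_k). \tag{2}$$

In particular, for $k\le S_1$,

$$x_k=\bar a^kx_0+Z_k,\qquad Z_k:=\sum_{i=0}^{k-1}a^{k-1-i}v_i. \tag{3}$$

Note that $\mathbb E Z_k^2=\bar M(a^{2k}-1)$, where $\bar M:=M/(a^2-1)$.

### B. Channel Model

The channel has a state $\gamma_k\in\{1,\dots,n\}$. In state $i$, a transmitted packet is dropped with probability $e_i$, and the next state is drawn from column $i$ of the column-stochastic matrix $\mathbf P_{t_k}$. These draws use fresh randomness, independent of each other and of the noise. Let $\mathbf E:=\operatorname{diag}(e_1,\dots,e_n)$ and

$$\mathbf A_0:=\mathbf P_0,\qquad \mathbf A_1:=\mathbf P_1\mathbf E,\qquad \mathbf A_w:=\mathbf A_{w_{|w|}}\cdots\mathbf A_{w_1}.$$

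Suppose that the channel state has law $\mathbf p$, and that the sensor follows the word $w$ until a reception occurs or the word ends. The probability of no reception and the expected number of transmissions are, respectively,

$$\phi_w(\mathbf p):=\mathbf 1^T\mathbf A_w\mathbf p,\qquad \nu_w(\mathbf p):=\sum_{i=1}^{|w|}w_i\,\phi_{w[i-1]}(\mathbf p).$$

The lower spectral radius [11] of $\{\mathbf A_0,\mathbf A_1\}$ is

$$\check\rho:=\inf_{|w|\ge1}\|\mathbf A_w\|^{1/|w|}\le\rho(\mathbf P_1\mathbf E).$$

We make the following two assumptions throughout.

- **(A1)** $\mathbf P_0$ is irreducible and aperiodic, with stationary law $\boldsymbol\pi$.
- **(A2)** $a^2\check\rho<1$.

Assumption (A2) follows from the condition $a^2\rho(\mathbf P_1\mathbf E)<1$ of [1]. Assumption (A1) is not imposed in [1], but it holds in the example there. We define the *cost of a reception* as

$$\kappa:=\inf_{w:\ \phi_w(\boldsymbol\pi)<1}\ \frac{\nu_w(\boldsymbol\pi)}{1-\phi_w(\boldsymbol\pi)}\in[1,\infty). \tag{4}$$

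By (A1), $\boldsymbol\pi$ is positive, and there are $\theta_0\in(0,1)$, $m_0\in\mathbb N$ and $\eta>0$ such that

$$\|\mathbf P_0^h-\boldsymbol\pi\mathbf 1^T\|\le C\theta_0^h\quad\forall h,\qquad \mathbf P_0^{m_0}\ge\eta\mathbf 1\mathbf 1^T. \tag{5}$$

The second inequality gives, for all words $w'$ and $w''$,

$$\phi_{w'0^{m_0}w''}(\mathbf p)\ge\eta\,\phi_{w'}(\mathbf p)\,\|\mathbf A_{w''}\|. \tag{6}$$

### C. Sensor's Information Pattern

The initial condition $(x_0,\gamma_0)$ is deterministic and known. Each reception is acknowledged together with the channel state, so the feedback at timestep $k$ is $r_k\gamma_k$. A *policy* chooses $t_k$ from $x_0,\dots,x_k$, the earlier feedback and an independent random seed $U$. It is used with the standard controller.

For the main lower bound we allow more general *schemes*. In a scheme, packets may contain any function of the sensor's information. The input $u_k$ may be any function of the initial condition, of $U$, and of the packets received so far, together with their times and channel states. As in [1], the controller does not observe dropped transmissions.

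Define

$$\mathcal I_s:=\sigma(U,\ v_0,\dots,v_{s-1},\ r_1\gamma_1,\dots,r_s\gamma_s),\qquad \mathcal H_s:=\mathcal I_s\vee\sigma(v_i:i\ge s).$$

By causality, $(v_i)_{i\ge s}$ is independent of $\mathcal I_s$. Let $\mathbf p_{s+1}$ be the law of $\gamma_{s+1}$ given $\mathcal H_s$. If $t_s=0$, then $\mathbf p_{s+1}=\mathbf P_0\mathbf p_s$.

Let $N(s,k)$ be the number of transmissions in $(s,k]$, and let $\mathcal O(s,k)$ be the *outage* event that $(s,k]$ contains no reception. The *continuation at $s$* is the sequence $W$ of decisions that the sensor would make at $s+1,s+2,\dots$ if no further packet were received. It is $\mathcal H_s$-measurable, and hence

$$\Pr[\mathcal O(s,s+m)\mid\mathcal H_s]=\phi_{W[m]}(\mathbf p_{s+1}),\qquad \mathbb E[N(s,s+m)\mid\mathcal H_s]\ge\nu_{W[m]}(\mathbf p_{s+1}). \tag{7}$$

### D. Control Objective

Fix $c\in(|\bar a|,1)$ and $B>0$. The objective is

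$$\mathbb E[x_k^2]\le b_k:=\max\{c^{2k}x_0^2,B\},\qquad\forall k\ge0. \tag{8}$$

Let $B_{\min}$ be the infimum of those $B$ for which, when $x_0=0$, some policy meets (8) for each $\gamma_0$. Below $B_{\min}$, no policy meets (8) from all initial conditions. Lemma IV.1 shows that $B_{\min}$ is finite. We set

$$\alpha:=\log a^2,\quad \beta:=\log c^{-2},\quad \lambda:=\log(1/\check\rho)\in(\alpha,\infty],\quad \Lambda:=\frac{\min\{\lambda,\alpha+\beta\}}{\alpha}>1.$$

The *settling time* is $K:=\min\{k\ge0:c^{2k}x_0^2\le B\}$. For $x_0^2>B$, we have $K=\beta^{-1}\log x_0^2+O(1)$ and

$$c^2B\,\mathrm e^{\beta(K-k)^+}\le b_k\le B\,\mathrm e^{\beta(K-k)^+}. \tag{9}$$

We seek the least value of $\mathbb E N(0,K)$ subject to (8). Equivalently, we seek the least transmission fraction $\mathcal F^K:=\mathbb E N(0,K)/K$.

## III. Lower Bound on the Number of Transmissions

The constant $\Lambda$ has a simple interpretation. Suppose that a packet arrives $\ell$ timesteps before $K$, and that the sensor then waits until $\ell'$ timesteps remain. The error variance, of order $\mathrm e^{\alpha(\ell-\ell')}$, must fit under an envelope of order $\mathrm e^{\beta\ell'}$. Moreover, an outage that lasts until $K$ has probability at least of order $\mathrm e^{-\lambda\ell'}$ and produces a variance of order $\mathrm e^{\alpha\ell}$. Together, these constraints require $\ell'$ to be at least about $\ell/\Lambda$.

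We now make this precise for schemes that adapt to the noise and to the channel. The proofs of all lemmas are in Appendix A.

**Lemma III.1 (Growth of the state during an outage).** *There are $\delta_0>0$ and $\theta\in(0,1)$ such that the following hold.*

*(a) For all $y\in\mathbb R$ and $1\le h\le m$, $\Pr[\,|Z_m-y|\le\delta_0|a|^{m-h}]\le\theta^h$.*

*(b) For any scheme and any integers $s\ge0$ and $1\le h\le k-s$, there is an event $\Gamma\in\mathcal H_s$ such that $\Pr[\Gamma\mid\mathcal I_s]\ge1-\theta^h$ and*

$$x_k^2\ge\delta_0^2\,\mathrm e^{\alpha(k-s-h)}\quad\text{on }\Gamma\cap\mathcal O(s,k).$$

The next lemma shows that an interval in which the remaining time shrinks by slightly more than the factor $\Lambda$ is likely to contain a reception, unless it is already expensive.

**Lemma III.2 (Necessity of a reception).** *Suppose that $x_0^2>B$ and that a scheme meets (8). Let $0\le s<s'\le K$ and $1\le h\le s'-s$ be integers with $K-s'\le(K-s)/\Lambda-3h$. Then*

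$$\Pr[\mathcal O(s,s')]\le\frac Ch\big(1+\mathbb E N(s,s')\big).$$

A sensor that transmits rarely must let the channel forget its state. It then pays at least about $\kappa$ for a reception.

**Lemma III.3 (Cost of a reception).** *For any scheme and any integers $s\ge0$, $h\ge1$ and $s'>s+h^2$,*

$$\mathbb E N(s,s')+\kappa\Pr[\mathcal O(s+h^2,s')]\ge\kappa-C/h.$$

The last lemma lets us count intervals with a bounded total error.

**Lemma III.4 (Nearly geometric sequences).** *Given $G>1$ and $C_0>0$, there are $\ell_*\ge1$ and $C$ with the following property. Suppose that $\ell_j\ge\ell_*$ and $|\ell_{j+1}-\ell_j/G|\le C_0\sqrt{\ell_j}$ for $0\le j<J$. Then $G^{-2}\le\ell_{j+1}/\ell_j\le G^{-1/2}$ for $j<J$, and*

$$\sum_{j<J}\ell_j^{-1/4}\le C,\qquad \big|\log(\ell_0/\ell_j)-j\log G\big|\le C\quad\forall j\le J.$$

**Theorem III.5 (Lower bound for all schemes).** *Suppose that (A1) and (A2) hold. Every scheme that meets (8) satisfies*

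$$\mathbb E N(0,k)\ge\frac{\kappa}{\log\Lambda}\log\frac{K+1}{K+1-k}-C,\qquad 0\le k\le K. \tag{10}$$

*Proof.* Take $\ell_*$ from Lemma III.4 with $G=\Lambda$ and $C_0=11$. We may assume that $K\ge\ell_*$, since otherwise (10) is trivial. Starting from $\ell_0:=K$, define

$$h_j:=\lceil\ell_j^{1/4}\rceil,\qquad \ell_{j+1}:=\lfloor(\ell_j-h_j^2)/\Lambda\rfloor-3h_j,$$

and stop at the first index $J$ with $\ell_J<\ell_*$. Lemma III.4 applies to this sequence, and in particular all its terms are positive. Put $s_j:=K-\ell_j$ and $n_j:=\mathbb E N(s_j,s_{j+1})$.

For $j<J$, the triple $(s_j+h_j^2,\,s_{j+1},\,h_j)$ satisfies the hypotheses of Lemma III.2. Combining that lemma with Lemma III.3 gives

$$n_j+\frac{C}{h_j}(1+n_j)\ge\kappa-\frac C{h_j}.$$

Therefore $n_j\ge\kappa-C\ell_j^{-1/4}$.

Given $k$, let $j\le J$ be the largest index with $s_j\le k$. Summing over the first $j$ intervals yields $\mathbb E N(0,k)\ge\kappa j-C$. Either $j=J$ and $\ell_j<\ell_*$, or $\ell_j\le\Lambda^2\ell_{j+1}<\Lambda^2(K-k)$. In both cases $\ell_j\le C(K+1-k)$. By Lemma III.4, $j\log\Lambda\ge\log(K/\ell_j)-C$, and (10) follows. ∎

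## IV. Two-Stage Design of an Optimal Policy

The word that minimizes the cost of a reception generally differs from the one that suppresses outages fastest. We use the two in succession. A short first stage almost always succeeds and determines the cost. The second stage is rarely reached and controls long outages.

### A. The Two Stages

An infinite binary sequence $\omega$ is a *recovery schedule with exponent $\mu$* if $\|\mathbf A_{\omega[m]}\|\le C\mathrm e^{-\mu m}$ for all $m\ge0$. We call the channel *positive* if, for some $m_1\ge1$, all matrices $\mathbf A_w$ with $|w|=m_1$ have positive entries. This holds, for example, if all transition and drop probabilities are positive. Parts (a) and (b) below are of a standard kind in the theory of matrix products [11], [12].

**Lemma IV.1 (Recovery schedules).**

*(a) For each $\mu\in(0,\lambda)$, there is a periodic recovery schedule with exponent $\mu$.*

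*(b) If the channel is positive, then $\lambda<\infty$ and there is a recovery schedule with exponent $\lambda$.*

*(c) Consider the policy that begins a recovery schedule with exponent $\mu>\alpha$ after every reception. For all large $B$, it meets (8) from every initial condition. In particular, $B_{\min}<\infty$.*

**Lemma IV.2 (Economical words).** *For each $m\ge1$, there is a word $w^{(m)}$ of length $m$ such that, for every probability vector $\mathbf p$,*

$$\nu_{w^{(m)}}(\mathbf p)\le\kappa+Cm^{-1/2},\qquad \phi_{w^{(m)}}(\mathbf p)\le Cm^{-1/2}.$$

### B. The Checkpoint Policy

Let $B>B_{\min}$ and fix $B'\in(B_{\min},B)$. For each channel state $\gamma$, fix a policy $\mathcal T_\gamma$ that keeps $\mathbb E x_k^2\le B'$ from the initial condition $(0,\gamma)$. Fix also a recovery schedule $\omega$ with exponent $\mu\in(\alpha,\alpha+\beta]$, and a margin $\Delta\in\mathbb N$.

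Take $\ell_*$ from Lemma III.4 with $G=\mu/\alpha$ and $C_0=5$. Let $K':=K-\Delta$, and suppose that $|x_0|$ is so large that $K'\ge\ell_*$. Starting from $\ell_0:=K'$, define

$$m_j:=\lceil\sqrt{\ell_{j-1}}\,\rceil,\qquad \ell_j:=\lceil\alpha\ell_{j-1}/\mu\rceil+2m_j, \tag{11}$$

and stop at the first $J$ with $\ell_J<\ell_*$. The *checkpoints* are $s_j:=K'-\ell_j$, so that $0=s_0<s_1<\dots<s_J$. The policy has three rules.

1. For $1\le j\le J$, if no round is in progress at the end of timestep $s_j$, then round $j$ begins at $s_j+1$. In this round, the sensor follows $w^{(m_j)}$ and then $\omega$. The round ends at its first reception.
2. Let $\sigma$ be the first reception time after $s_J$. Until $\sigma$, the sensor is silent outside the rounds.
3. After $\sigma$, the sensor runs $\mathcal T_{\gamma_\sigma}$ with time origin $\sigma$, and feeds it the signal $x_k-\bar a^{k-\sigma}x_\sigma$ in place of the plant state.

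The checkpoints depend on $x_0$ only through $K$. They are not moved when the state turns out to be smaller than required.

### C. Performance Guarantee

**Theorem IV.3 (Performance of the checkpoint policy).** *Suppose that (A1) and (A2) hold, that $B>B_{\min}$, and that $\omega$ has exponent $\mu\in(\alpha,\alpha+\beta]$. There is a margin $\Delta$ such that, for all large $|x_0|$, the checkpoint policy meets (8) and satisfies*

$$\mathbb E N(0,k)\le\frac{\kappa}{\log(\mu/\alpha)}\log\frac{K+1}{K+1-k}+C,\qquad0\le k\le K. \tag{12}$$

*Proof.* Using (2), write $x_k=\bar a^kx_0+y_k+y_k'$, where $y_0=y_0'=0$ and

$$y_{k+1}=\bar ay_k+(v_k-Lz_k^+)1_{\{k<\sigma\}},\qquad y'_{k+1}=\bar ay'_k+(v_k-Lz_k^+)1_{\{k\ge\sigma\}}.$$

Let $X_k:=\mathrm e^{\alpha(k-R_k^+)}1_{\{k<\sigma\}}$. We first prove two claims, in which the constants do not depend on $\Delta$.

*Claim (a):* $\mathbb E X_k\le C\mathrm e^{-(\mu-\alpha)\Delta}\,b_k$ for all $k\ge0$.

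*Claim (b):* $\|y_k\|_2\le C\mathrm e^{-(\mu-\alpha)\Delta/2}\sqrt{b_k}$ and $\|y_k'\|_2\le\sqrt{B'}$ for all $k\ge0$.

If $k<\sigma$, then $R_k^+\le s_J$. Let $j\ge1$ be the least index with $R_k^+\le s_j$. Then $R_k^+\ge s_{j-1}$, round $j$ is the next round after $R_k^+$, and this round has no reception up to $k$. For a given $j$, this event has probability at most $C\mathrm e^{-\mu(k-s_j-m_j)}$, a bound that is trivial when $k<s_j+m_j$. Hence

$$
\begin{aligned}
\mathbb E X_k&\le C\sum_{j=1}^J\mathrm e^{\alpha(k-s_{j-1})-\mu(k-s_j-m_j)}
=C\mathrm e^{(\mu-\alpha)(K'-k)}\sum_{j=1}^J\mathrm e^{\alpha\ell_{j-1}-\mu(\ell_j-m_j)}\\
&\overset{[r1]}{\le}C\mathrm e^{(\mu-\alpha)(K'-k)}\sum_{j=1}^J\mathrm e^{-\mu m_j}
\overset{[r2]}{\le}C\mathrm e^{-(\mu-\alpha)\Delta}\,\mathrm e^{\beta(K-k)^+}.
\end{aligned}
$$

Here [r1] uses (11), while [r2] uses Lemma III.4 and $0<\mu-\alpha\le\beta$. Claim (a) now follows from (9).

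The reception times up to and including $\sigma$ are independent of the noise. Therefore $\mathbb E[(v_i-Lz_i^+)^21_{\{i<\sigma\}}]\le C\,\mathbb E X_i$. Since $b_i\le c^{-2(k-i)}b_k$ for $i\le k$, Minkowski's inequality gives

$$\|y_k\|_2\le C\mathrm e^{-(\mu-\alpha)\Delta/2}\sqrt{b_k}\,\sum_{i<k}|\bar a|^{k-1-i}c^{-(k-i)}.$$

The sum is bounded because $|\bar a|<c$. Next, $y_k'=0$ for $k\le\sigma$, and $y_k'=x_k-\bar a^{k-\sigma}x_\sigma$ afterwards. Since $z_\sigma^+=0$, the pair $(y'_{\sigma+i},z^+_{\sigma+i})$ follows (2) from the initial condition $(0,\gamma_\sigma)$ under $\mathcal T_{\gamma_\sigma}$. Conditioning on $\mathcal I_\sigma$ gives $\mathbb E[(y_k')^2]\le B'$. This proves Claim (b).

Now choose $\epsilon>0$ with $2\epsilon\le1-\max\{|\bar a|/c,\sqrt{B'/B}\}$. Choose $\Delta$ so that $\|y_k\|_2\le\epsilon\sqrt{b_k}$, and choose $k_0\ge1$ with $(|\bar a|/c)^{k_0}\le\epsilon$. For $k\ge k_0$,

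$$\|x_k\|_2\le\big(2\epsilon+\sqrt{B'/B}\big)\sqrt{b_k}\le\sqrt{b_k}.$$

If $|x_0|$ is large, then $B'\le\epsilon^2b_{k_0}$. For $1\le k<k_0$, this gives $\|x_k\|_2\le(|\bar a|/c+2\epsilon)\sqrt{b_k}\le\sqrt{b_k}$. Thus (8) holds.

It remains to count the transmissions. Following $\omega$ until a reception costs at most $\sum_m\|\mathbf A_{\omega[m]}\|\le C$ in expectation. By Lemma IV.2, round $j$ therefore costs at most $\kappa+C\ell_{j-1}^{-1/4}$. Rule 3 causes at most $K-s_J\le\Delta+\ell_*$ transmissions up to $K$.

For $k\ge1$, let $j$ be the largest index with $s_j<k$. Then $\mathbb E N(0,k)\le\kappa j+C$. Moreover, $K+1-k\le\ell_j+\Delta\le(1+\Delta)\ell_j$. By Lemma III.4, $j\log(\mu/\alpha)\le\log(K'/\ell_j)+C$, which proves (12). ∎

## V. Transmission Fraction

We now combine the two bounds, and then compare the optimum with what the approach of [1] can achieve.

### A. The Optimal Transient Cost

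Let $N^*$ be the infimum of $\mathbb E N(0,K)$ over all schemes that meet (8) from $(x_0,\gamma_0)$.

**Theorem V.1 (Double-logarithmic law).** *Suppose that (A1) and (A2) hold and that $B>B_{\min}$. Then*

$$\lim_{|x_0|\to\infty}\frac{N^*}{\log\log x_0^2}=\frac{\kappa}{\log\Lambda}.$$

*If, in addition, $a^2\check\rho<c^2$ or the channel is positive, then*

$$N^*=\frac{\kappa}{\log\Lambda}\log\log x_0^2+O(1),$$

*and for large $|x_0|$ a single policy attains (10) up to an additive constant for all $k\le K$. The same statements hold if only the standard controller is allowed.*

*Proof.* We have $\log(K+1)=\log\log x_0^2+O(1)$, so Theorem III.5 gives the lower bounds. By Lemma IV.1(a), Theorem IV.3 applies with every $\mu\in(\alpha,\alpha\Lambda)$. Letting $\mu\uparrow\alpha\Lambda$ gives the limit. Under either additional hypothesis, Lemma IV.1 provides a recovery schedule with exponent $\mu=\alpha\Lambda$. Then (12) matches (10). ∎

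Thus the least transmission fraction $\mathcal F^K$ is asymptotic to

$$\frac{\kappa\beta}{\log\Lambda}\cdot\frac{\log\log x_0^2}{\log x_0^2}.$$

The constant does not depend on $B$, on $L$ or on the noise distribution.

**Remark V.2 (Value of information).** Under the additional hypothesis of Theorem V.1, a more elaborate use of the plant state or of the channel state saves only $O(1)$ transmissions over the checkpoint policy. Feedback about receptions matters much more. Suppose that $e_{\min}:=\min_ie_i>0$ and that the transmission times are fixed in advance. Then $\mathcal O(0,K)$ is independent of the noise, so (8) requires $B\ge\bar M(a^{2K}-1)\,e_{\min}^{N(0,K)}$. Such a schedule needs order $\log x_0^2$ transmissions. •

### B. Policies That Restart at Each Reception

The design in [1] redraws the envelope from the current state after every reception. We call a policy *restarting* if, for every $j$ and given $\mathcal I_{S_j}$, the closed loop from $S_j$ onward has the law of the closed loop started from $(x_{S_j},\gamma_{S_j})$. We call it *valid* if it meets (8) from every initial condition. A valid restarting policy satisfies

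$$\mathbb E[x_k^2\mid\mathcal I_{S_j}]\le\max\{c^{2(k-S_j)}x_{S_j}^2,B\}\quad\text{on }\{S_j\le k\}. \tag{13}$$

By Lemma IV.1(c), such policies exist for all large $B$.

When $a^2\check\rho>c^2$, the risk of an outage forces a reception while the state is typically far below the envelope. A restarting policy then commits itself to a lower envelope. The next theorem shows how much this costs.

**Theorem V.3 (Price of restarting).** *Suppose that (A1) and (A2) hold and that the standard controller is used.*

*(a) If $a^2\check\rho>c^2$, then for each $B$ there is $\delta>0$ such that every valid restarting policy has $\mathcal F^K\ge\delta$ for all large $|x_0|$.*

*(b) If $a^2\check\rho<c^2$, then for all large $B$ some valid restarting policy has $\mathbb E N(0,K)\le C\log(K+2)$.*

*Proof.* **(a):** Here $\Lambda=\lambda/\alpha$ and $\lambda<\alpha+\beta$. We can therefore fix $\tau$ and then $\epsilon>0$ such that

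$$1-\frac1\Lambda<\tau<\frac{\beta}{\alpha+\beta},\qquad 1-\tau<\frac{1-\epsilon}{\Lambda}-4\epsilon.$$

For large $K$, Lemma III.2 applies with $s=h=\lceil\epsilon K\rceil$ and $s'=\lfloor\tau K\rfloor$. If $\Pr[\mathcal O(s,s')]>1/2$, it gives $\mathbb E N(0,K)\ge\delta K$ and we are done. So we assume that the first reception time $\sigma$ after $s$ satisfies $\Pr[\sigma\le s']\ge1/2$.

By (2), the contribution of each noise term to the state is multiplied by $a$ at each step until the next reception, and by $\bar a$ thereafter. Thus, on every sample path,

$$|x_k|\le|\bar a|^k|x_0|+|a|^kV,\qquad V:=\sum_{i\ge0}|a|^{-1-i}|v_i|.$$

Since $\mathbb EV<\infty$, Markov's inequality gives $\Pr[V>4\mathbb EV]\le1/4$. So, with probability at least $1/4$, we have $\sigma\le s'$ and

$$c^{-\sigma}|x_\sigma|\le(|\bar a|/c)^{\epsilon K}\sqrt B\,c^{-K}+4\,\mathbb EV\,\mathrm e^{(\alpha+\beta)\tau K/2}.$$

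Both terms are exponentially smaller than $c^{-K}=\mathrm e^{\beta K/2}$. Hence there is $\tau_1\in(\tau,1)$ such that, with $K_1:=\lceil\tau_1K\rceil$ and $K$ large, the event

$$F:=\{\sigma\le s',\ c^{2(K_1-\sigma)}x_\sigma^2\le B\}$$

has probability at least $1/4$. This event belongs to both $\mathcal I_\sigma$ and $\mathcal I_{K_1}$. By (13), $\mathbb E[x_k^2\mid F]\le B$ for all $k\ge K_1$.

Fix $h_1$ with $\theta^{h_1}\le1/4$, and $m\ge h_1$ with $\delta_0^2\mathrm e^{\alpha(m-h_1)}\ge4B$. For $i\ge K_1$, Lemma III.1(b) and Markov's inequality give $\Pr[\mathcal O(i,i+m)\mid F]\le1/2$. Each interval of length $m$ in $(K_1,K]$ therefore contains a transmission with probability at least $1/8$. It follows that $\mathbb E N(0,K)\ge\frac18\lfloor(K-K_1)/m\rfloor\ge\delta K$.

**(b):** Let $\zeta:=\alpha+\beta<\lambda$, and take a recovery schedule $\omega$ with exponent larger than $\zeta$. After a reception with plant state $x$, the sensor is silent for

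$$T(x):=\lfloor\zeta^{-1}\log(1+\epsilon x^2)\rfloor$$

timesteps, and then follows $\omega$ until the next reception. We choose $\epsilon\in(0,1]$ below. Write $T:=T(x_0)$ and $S_1=T+Y$. The variable $Y\ge1$ is independent of the noise, and $\mathbb E\,\mathrm e^{\zeta Y}\le C$.

We first show validity. We have $\bar M\,\mathbb E\,\mathrm e^{\zeta S_1}\le C_1(1+\epsilon x_0^2)$, where $C_1$ does not depend on $\epsilon$ or $B$. Choose $\epsilon$ so that $\vartheta:=\bar a^2/c^2+C_1\epsilon<1$. For $k\ge1$ and $S:=\min\{S_1,k\}$, equation (3) gives

$$\mathbb E[c^{-2S}x_S^2]\le\vartheta x_0^2+C_1.$$

We claim that $\mathbb E x_k^2\le c^{2k}x_0^2+C_1\sum_{i=1}^kc^{2i}$ from every initial condition. This is clear for $k=0$. If it holds for all indices below $k$, then restarting at $S_1$ yields

$$\mathbb E x_k^2\le\mathbb E[c^{2(k-S)}x_S^2]+C_1\sum_{i=1}^{k-1}c^{2i}\le\vartheta c^{2k}x_0^2+C_1\sum_{i=1}^kc^{2i}.$$

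This completes the induction. It also proves (8) whenever $B\ge C_1/((1-\vartheta)(1-c^2))$.

To count the transmissions, let $\xi_j:=\log(1+x_{S_j}^2)$, and note that $|\zeta T-\xi_0|\le C$. By (3), $\mathbb E[1+x_{S_1}^2]\le C\mathrm e^{\alpha T}$. Jensen's inequality gives $\mathbb E\xi_1\le(\alpha/\zeta)\xi_0+C$. Iterating this bound, we obtain

$$\mathbb E\xi_J\le C\qquad\text{for }J:=\lceil\log(2+\xi_0)/\log(\zeta/\alpha)\rceil.$$

Next, Lemma III.1(a), applied conditionally on $S_1$, gives $\Pr[|x_{S_1}|\le\delta_0|a|^{T-h}]\le\theta^h$ for $1\le h\le T$. As $\xi_1\ge0$, summing these tails yields $\mathbb E(\alpha T-\xi_1)^+\le C$. Since $S_1\ge T$, it follows that $\mathbb E(\xi_0-\beta S_1-\xi_1)^+\le C$. Adding this bound over $J$ cycles gives

$$\mathbb E(\xi_0-\beta S_J-\xi_J)^+\le CJ.$$

Because $|\beta K-\xi_0|\le C$, we conclude that $\mathbb E(K-S_J)^+\le CJ$. Finally,

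$$\mathbb E N(0,K)\le\mathbb E N(0,S_J)+\mathbb E(K-S_J)^+\le CJ\le C\log(K+2).\qquad∎$$

### C. The Event-Triggered Policy

The policy $\mathcal T_{et}^D$ of [1] is restarting. It is silent until the first timestep $T_0\ge1$ at which a look-ahead function $\mathcal G_k^D$ is nonnegative, and it then transmits on every timestep until a reception. Substituting (3) into [1, Eqs. (11), (13), (15)] gives, for $1\le k\le T_0$,

$$\mathcal G_k^D=\sum_{m\ge D}\Omega_D(m,\mathbf p_k)\Big[(\bar a^{k+m}x_0+a^mZ_k)^2+\bar M(a^{2m}-1)-b_{k+m}\Big], \tag{14}$$

where $\Omega_D(m,\mathbf p):=\mathbf 1^T(\mathbf I-\mathbf E)\mathbf A_1^{m-D}\mathbf P_0^D\mathbf p$.

**Theorem V.4 (Violation of the prescribed rate).** *Suppose that (A1) holds and that $c^2<a^2\rho(\mathbf P_1\mathbf E)<1$. Let $\lambda_1:=-\log\rho(\mathbf P_1\mathbf E)$. For every $B>0$ and $D\in\mathbb N$, there is $\delta>0$ such that, under $\mathcal T_{et}^D$ and for all large $|x_0|$,*

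$$\mathbb E[x_K^2]\ge\delta\,|x_0|^{2\chi},\qquad \chi:=\frac\alpha\beta\Big(1-\frac{\lambda_1}{\alpha+\beta}\Big)>0.$$

*In particular, (8) fails for all large $|x_0|$.*

*Proof.* Since $a^2\rho(\mathbf A_1)<1$, each $\Omega_D(\cdot,\mathbf p)$ is a probability distribution under which $a^{2m}$ has a finite mean. By linearity in $\mathbf p$, the mean of $a^{2m}$ is bounded above, and the mean of $c^{2m}$ is bounded away from zero, uniformly in $\mathbf p$.

Choose $\epsilon>0$ with $(1+\epsilon)\bar a^2<c^2$. In (14), we use $(y+y')^2\le(1+\epsilon)y^2+(1+1/\epsilon)y'^2$ and $b_{k+m}\ge c^{2(k+m)}x_0^2$ to obtain

$$\mathcal G_k^D\le C(Z_k^2+1)-\delta c^{2k}x_0^2,\qquad1\le k\le T_0.$$

Markov's inequality and a union bound give $\Pr[T_0\le T]\le C\mathrm e^{(\alpha+\beta)T}/x_0^2$. This is at most $1/4$ for a suitable integer $T=(\alpha+\beta)^{-1}\log x_0^2+O(1)$. For large $|x_0|$, we have $m_0\le T\le K$.

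The event $\{T_0>T\}$ belongs to $\mathcal H_0$. On this event, the continuation at $0$ satisfies $W[K]=0^i1^{K-i}$ for some $i\ge T$. By (6),

$$\phi_{W[K]}(\mathbf p_1)\ge\eta\|\mathbf A_1^{K-i}\|\ge\eta\,\mathrm e^{-\lambda_1(K-T)}.$$

Fix $h$ with $\theta^h\le1/4$. Lemma III.1(b) and (7) now give

$$\mathbb E x_K^2\ge\tfrac12\,\eta\,\delta_0^2\,\mathrm e^{\alpha(K-h)-\lambda_1(K-T)}.$$

The exponent equals $\chi\log x_0^2+O(1)$. ∎

**Remark V.5 (Relation to the earlier guarantee).** Theorem IV.10 of [1] asserts (8) under two conditions, $B>B^*$ and $\mathbf Q(D)<\mathbf 0$, in the notation of that paper. Neither condition involves $x_0$. Both hold for large $B$, because $\mathbf Q(D)$ is affine in $B$ with an entrywise negative slope. Theorem V.4 therefore shows that the assertion is false as stated. Under (A1), the policy can be valid only if $a^2\rho(\mathbf P_1\mathbf E)\le c^2$. For $n=1$, the policy coincides with that of [3], whose standing assumptions also allow $a^2e_1>c^2$. •

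## VI. Examples

*Bernoulli drops.* Let $n=1$ and $a^2e_1<1$. Then $\check\rho=e_1$ and $\kappa=1/(1-e_1)$. For $B>B_{\min}$, Theorem V.1 gives

$$N^*=\frac{\log\log x_0^2}{(1-e_1)\log\Lambda}+O(1).$$

For instance, take $a=2$, $c=1/2$, $\bar a=1/4$ and $e_1=1/8$. Then $\kappa=8/7$ and $\Lambda=3/2$. Every valid restarting policy needs order $\log x_0^2$ transmissions. The event-triggered policy has $\mathbb E x_K^2\ge\delta|x_0|^{1/2}$ for large $|x_0|$, whereas (8) requires $\mathbb E x_K^2\le B$.

*A channel that degrades with use.* Let $\mathbf P_0=\boldsymbol\pi\mathbf 1^T$ and $\mathbf P_1=\boldsymbol\psi\mathbf 1^T$, where $\boldsymbol\pi$, $\boldsymbol\psi$ and all $e_i$ are positive. A packet is dropped with probability $q_0:=\sum_ie_i\pi_i$ after a silent timestep, and with probability $q_1:=\sum_ie_i\psi_i$ after a transmission. Suppose that $q_0\le q_1<1$.

Isolated attempts are then the cheapest, so $\kappa=1/(1-q_0)$. A block $01^j$ with $j\ge1$ fails with probability $q_0q_1^{j-1}$, which gives $\check\rho=\min\{q_1,\sqrt{q_0}\}$. In contrast, $\rho(\mathbf P_1\mathbf E)=q_1$.

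Take the plant above with $q_0=1/400$ and $q_1=1/8$. Then $\check\rho=1/20$ and $\Lambda=2$, so that for $B>B_{\min}$,

$$N^*=\tfrac{400}{399}\log_2\log x_0^2+O(1).$$

For large $B$, a restarting policy that alternates silence with transmission attains this order. The event-triggered policy never pauses between retries, and it again violates (8) with $\chi=1/4$.

*The example of [1].* There, $\mathbf P_0^2$ is positive and $a^2\rho(\mathbf P_1\mathbf E)\le1.21\times0.4<c^2$. Theorem V.1 holds with bounded error and $\Lambda\approx1.21$. Theorem V.4 does not apply, which is consistent with the simulations reported in [1].

## VII. Conclusion

Under (A1) and (A2), and for every ultimate bound above $B_{\min}$, we have found the asymptotically least number of transmissions that achieves a prescribed convergence rate. It is doubly logarithmic in the initial state, and the formula for its constant changes at $a^2\check\rho=c^2$. For large $B$, the same threshold separates the systems for which restarting policies attain the optimal order from those for which they are exponentially more costly. We have not treated restarting policies exactly at the threshold, nor decided whether the event-triggered policy is valid when $a^2\rho(\mathbf P_1\mathbf E)\le c^2$. Vector plants and channels that do not mix when idle are further directions.

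## Appendix A. Proofs of Auxiliary Results

*Proof of Lemma III.1.* **(a):** We combine a Bernoulli decomposition of the noise (see [13]) with a separation argument like the Cantor-set construction of [7]. The first $h$ terms of $Z_m$ sum to $a^{m-h}Z_h$. By conditioning on the other terms, it suffices to treat $m=h$. Also, $Z_h$ has the law of $\sum_{i<h}a^iv_i$.

Since $M>0$, there are compact intervals $I_0$ and $I_1$ at distance $g>0$, each of which has probability at least some $q>0$ under the noise law. Let $d$ be the diameter of their union. We generate each $v_i$ as follows. With probability $2q$, the index $i$ is *marked*. In that case, we draw one value from the noise law conditioned on $I_0$ and one from the noise law conditioned on $I_1$, and a fair bit selects between them. Otherwise, $v_i$ is drawn from the remaining mass.

Choose $l\in\mathbb N$ with $d/(|a|^l-1)\le g/2$. Condition on everything except the bits of the marked indices that are divisible by $l$, and let $H$ be the number of these indices. If two bit patterns differ, and $i$ is the largest index at which they do, then the corresponding sums differ by at least

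$$g|a|^i-\frac{d\,|a|^i}{|a|^l-1}\ge\frac g2.$$

With $\delta_0:=g/5$, at most one pattern gives a sum within $\delta_0$ of $y$. The probability in question is therefore at most $\mathbb E\,2^{-H}=(1-q)^{\lceil h/l\rceil}$. We take $\theta:=(1-q)^{1/l}$.

**(b):** Let $\tilde x_k$ be the state that would result if there were no reception after $s$. The inputs applied from $s$ onward in that case are $\mathcal I_s$-measurable, as is $x_s$. By (1), $\tilde x_k$ equals $\sum_{i=s}^{k-1}a^{k-1-i}v_i$ plus an $\mathcal I_s$-measurable term. Moreover, $x_k=\tilde x_k$ on $\mathcal O(s,k)$. We take $\Gamma:=\{|\tilde x_k|>\delta_0|a|^{k-s-h}\}$ and apply (a) conditionally on $\mathcal I_s$. ∎

*Proof of Lemma III.2.* We may assume that $h\ge m_0$. Let $\ell:=K-s$ and $\ell':=K-s'$. The hypothesis gives

$$\alpha\ell-\alpha\Lambda\ell'\ge3\alpha\Lambda h. \tag{15}$$

Suppose first that $\alpha\Lambda=\alpha+\beta$. Take $\Gamma$ from Lemma III.1(b) with $k=s'$. By (8), (9) and (15),

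$$\Pr[\Gamma\cap\mathcal O(s,s')]\le C\mathrm e^{\beta\ell'-\alpha(\ell-\ell'-h)}\le C\mathrm e^{-\alpha h}.$$

Hence $\Pr[\mathcal O(s,s')]\le\theta^h+C\mathrm e^{-\alpha h}\le C/h$.

Suppose now that $\alpha\Lambda=\lambda$. Take $\Gamma$ from Lemma III.1(b) with $k=K$, and let $W$ be the continuation at $s$. Let $\Pi\in\mathcal H_s$ be the event that the letters of $W$ at the timesteps $(s'-h,s']$ contain $m_0$ consecutive zeros. On $\Pi$, we can write $W[\ell]=w'0^{m_0}w''$ with $|w'|\le s'-s$ and $|w''|\le\ell'+h$. We have $\|\mathbf A_{w''}\|\ge\check\rho^{\,|w''|}$, and extending a word cannot increase $\phi$. So (6) gives

$$\phi_{W[\ell]}(\mathbf p_{s+1})\ge\eta\,\mathrm e^{-\lambda(\ell'+h)}\,\phi_{W[s'-s]}(\mathbf p_{s+1})\quad\text{on }\Pi.$$

Using (7) on both sides, we obtain

$$B\ge\mathbb E x_K^2\ge\delta_0^2\,\eta\,\mathrm e^{\alpha(\ell-h)-\lambda(\ell'+h)}\Pr[\Gamma\cap\Pi\cap\mathcal O(s,s')].$$

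By (15), the exponent is at least $(2\lambda-\alpha)h\ge\alpha h$. On $\mathcal O(s,s')\setminus\Pi$, the sensor transmits at least $\lfloor h/m_0\rfloor$ times in $(s,s']$. Therefore

$$\Pr[\mathcal O(s,s')]\le\theta^h+C\mathrm e^{-\alpha h}+\frac{\mathbb E N(s,s')}{\lfloor h/m_0\rfloor},$$

which proves the lemma. ∎

*Proof of Lemma III.3.* We may assume that $h\ge\kappa$. Divide $(s,s+h^2]$ into $h$ blocks of length $h$. Let $\sigma$ be the last timestep of the first block with no transmission, and let $\sigma=\infty$ if there is no such block. If $\sigma=\infty$, then $N(s,s')\ge h\ge\kappa$.

For finite $i$, the event $\{\sigma=i\}$ belongs to $\mathcal H_i$. On this event, (5) gives $\mathbf p_{i+1}\ge(1-C\theta_0^h)^+\boldsymbol\pi$. By (4), every word satisfies $\nu_w(\boldsymbol\pi)+\kappa\phi_w(\boldsymbol\pi)\ge\kappa$. Both $\nu_w$ and $\phi_w$ are linear with nonnegative coefficients. Thus (7) gives

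$$\mathbb E[N(i,s')+\kappa1_{\mathcal O(i,s')}\mid\mathcal H_i]\ge\kappa(1-C\theta_0^h)\quad\text{on }\{\sigma=i\}.$$

Since $N(i,s')\le N(s,s')$ and $\mathcal O(i,s')\subseteq\mathcal O(s+h^2,s')$, averaging over $\sigma$ proves the lemma. ∎

*Proof of Lemma III.4.* Write $\ell_{j+1}=G^{-1}\ell_j(1+\epsilon_j)$, where $|\epsilon_j|\le C_0G\ell_j^{-1/2}$. If $\ell_*$ is large, then $|\log(1+\epsilon_j)|\le\min\{2|\epsilon_j|,\frac12\log G\}$. This gives the bounds on $\ell_{j+1}/\ell_j$. It follows that $\ell_j\ge\ell_*G^{(J-1-j)/2}$ for $j<J$. Both $\sum_{j<J}\ell_j^{-1/4}$ and $\sum_{j<J}|\epsilon_j|$ are thus bounded by convergent geometric series. Summing $\log(\ell_i/\ell_{i+1})=\log G-\log(1+\epsilon_i)$ over $i<j$ completes the proof. ∎

*Proof of Lemma IV.1.* **(a):** There is a nonempty word with $\|\mathbf A_w\|\le\mathrm e^{-\mu|w|}$. Since $\|\mathbf A_0\|,\|\mathbf A_1\|\le1$, its periodic repetition has exponent $\mu$.

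**(b):** Let $\varphi_m:=\min_{|w|=m}\|\mathbf A_w\|$. This sequence is submultiplicative, so $\varphi_m^{1/m}\to\check\rho$ and $\varphi_m\ge\check\rho^{\,m}$. Let $\eta_1>0$ be a lower bound on the entries of all $\mathbf A_w$ with $|w|=m_1$. For such $w$ and for nonnegative matrices $\mathbf X,\mathbf Y$,

$$\|\mathbf X\mathbf A_w\mathbf Y\|\ge\eta_1\|\mathbf X\mathbf 1\mathbf 1^T\mathbf Y\|\ge\eta_1\|\mathbf X\|\,\|\mathbf Y\|. \tag{16}$$

Hence $\varphi_{j(m+m_1)}\ge(\eta_1\varphi_m)^j$. Letting $j\to\infty$ gives $\eta_1\varphi_m\le\check\rho^{\,m+m_1}$. The case $m=0$ shows that $\check\rho>0$.

Let $w$ attain $\varphi_l$, and let $m\le l-m_1$. By (16),

$$\eta_1\|\mathbf A_{w[m]}\|\,\check\rho^{\,l-m-m_1}\le\varphi_l\le\eta_1^{-1}\check\rho^{\,l+m_1}.$$

Thus $\|\mathbf A_{w[m]}\|\le\eta_1^{-2}\check\rho^{\,m}$. As $l\to\infty$, a subsequence of these minimizing words converges letter by letter. Its limit has exponent $\lambda$.

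**(c):** The reception times are independent of the noise, and $\Pr[R_k^+=k-m]\le C\mathrm e^{-\mu m}$. Since $\mu>\alpha$, we get $\mathbb E[(z_k^+)^2]\le C$. By (2), $x_k-\bar a^kx_0$ has mean zero and second moment at most a constant $C_2$ that does not depend on $B$. For $k\ge1$, it follows that $\mathbb E x_k^2\le(\bar a^2/c^2)b_k+C_2$. This is at most $b_k$ if $B\ge C_2/(1-\bar a^2/c^2)$. ∎

*Proof of Lemma IV.2.* The case $m=1$ is trivial. For $m\ge2$, let $h$ be the largest integer with $h(h+1)\le m$. Choose a word $w$ whose ratio in (4) is less than $\kappa+1/h$. By (5), for large $l$ the word $w':=0^lw$ satisfies $\max_{\mathbf p}\phi_{w'}(\mathbf p)<1$ and

$$\frac{\max_{\mathbf p}\nu_{w'}(\mathbf p)}{1-\max_{\mathbf p}\phi_{w'}(\mathbf p)}\le\kappa+\frac1h.$$

Repeating $w'$ until a reception therefore costs at most $\kappa+1/h$ transmissions in expectation, from any $\mathbf p$.

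Let $w''$ be the prefix of this repetition that ends with its $h$-th one. Then $\nu_{w''}(\mathbf p)\le\kappa+1/h$. If $w''$ fails, all $h$ attempts are made, so $\phi_{w''}(\mathbf p)\le(\kappa+1)/h$.

Now shorten every run of more than $h$ zeros in $w''$ to exactly $h$ zeros. There are at most $h$ runs. By (5), each shortening changes one matrix factor by at most $C\theta_0^h$ in norm, and all factors have norm at most one. Hence $\phi$ changes by at most $Ch\theta_0^h$. The quantity $\nu$ is a sum of $h$ terms of the same form, so it changes by at most $Ch^2\theta_0^h\le C/h$.

The resulting word has length at most $h(h+1)$. Appending zeros brings its length to $m$ and changes neither $\phi$ nor $\nu$. Since $1/h\le Cm^{-1/2}$, the lemma follows. ∎
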